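# The Kernel Trick in Banach Spaces: An Exponential Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

A translation invariant positive definite kernel generates a scale of reproducing kernel Banach spaces, whose measure embeddings give weighted $L^q$ distances between characteristic functions. When $q$ is an even integer, the distance between two samples of size $m$ can be computed from $O(m^q)$ kernel values. We show that for every other fixed $q>1$, an algorithm that accesses the kernel only through its values needs $\exp(\Theta(\sqrt m))$ of them, in the worst case over kernels, to reach the statistical accuracy $m^{-1/2}$. The lower bound is unconditional. It holds for smooth kernels on the real line, against randomized algorithms that make exact, adaptive queries at arbitrary points. We also determine the approximation factor that a polynomial budget achieves at this scale, and show that predicting one label of the empirical risk minimizer is exponentially expensive. For even $q\ge4$, the number of evaluations needed at accuracy $m^{-1/2}$ lies between $m^{q/2}$ and $m^{(q+1)/2}$, up to logarithmic factors.

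## 1 Introduction

An algorithm in a reproducing kernel Hilbert space (RKHS) needs no description of the feature space. A routine that returns $K(x,y)$ is enough, and one algorithm then serves every kernel. Reproducing kernel Banach spaces (RKBSs) [17] also have reproducing kernels, and one may ask whether these can be used in the same way.

Positive answers are known for $L^p$-type spaces whose conjugate exponent $q$ is an even integer. There the Gram matrix can be replaced by an array of order $q$ [6, 14, 16]. Lower bounds on the number of kernel evaluations were proved in [3]. They concern Hilbert space problems, for which the Gram matrix suffices and the cost is at most quadratic. We know of no earlier superpolynomial lower bound on kernel evaluations in an RKBS.

We study this question for the measure embeddings of Sriperumbudur, Fukumizu and Lanckriet [16]. Let $\mu$ be a symmetric probability measure on $\mathbb R^d$ and

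$$K(x,y)=\psi(x-y),\qquad \psi(x)=\int e^{i\langle x,t\rangle}\,d\mu(t).\tag{1}$$

For each $q\in(1,\infty)$, [16, Example 1] gives an RKBS with kernel $K$ whose embedding induces the distance

$$\gamma_K(\mathbb P,\mathbb Q)=\|\phi_{\mathbb P}-\phi_{\mathbb Q}\|_{L^q(\mu)},\tag{2}$$

where $\phi_{\mathbb P}$ is the characteristic function of $\mathbb P$. The case $q=2$ is the RKHS distance. For empirical measures $\mathbb P_m,\mathbb Q_m$ and even $q$, [16] gives a formula for (2) with $O(m^q)$ terms. For other $q$ it finds no closed form, and approximates (2) by sampling from $\mu$. However, $K$ determines $\mu$ and hence $\gamma_K$, and an error of order $m^{-1/2}$ is statistically harmless. This leaves open the possibility that a modest number of kernel values is enough for every $q$.

We rule this out in Section 4. Suppose $q$ is not an even integer. *First*, for small $\epsilon\ge m^{-1/2}$, estimating $\gamma_K(\mathbb P_m,\mathbb Q_m)$ within $\epsilon$ takes $\exp(\Theta(1/\epsilon))$ evaluations in the worst case. *Second*, we find the cost of deciding between two small thresholds for the distance, when both they and their gap exceed the statistical error. At the scale $m^{-1/2}$, a polynomial budget determines the distance only up to a factor of order

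$$\left(\frac{\sqrt m}{\log m}\right)^{\kappa},\qquad \kappa:=\frac{r(2-r)}{2q},\quad r:=q-2\lfloor q/2\rfloor,\tag{3}$$

and this factor is attained. *Third*, the exponential lower bound extends to predicting a single label, and $\gamma_K$ has only a logarithmic modulus of continuity in $K$. For even $q\ge4$, in contrast, the count $m^q$ can be reduced to nearly its square root at accuracy $m^{-1/2}$, and essentially no further.

The closest results concern the estimation of graph spectra. Cohen-Steiner et al. [4] gave an $\exp(O(1/\epsilon))$ algorithm based on moments, and our exponential upper bound follows their idea. Jin et al. [9] proved a matching lower bound for noisy moments and non-adaptive random walks. See also [13] for unweighted graphs and [12] for local graph access. A query in those models reveals a noisy moment or a piece of a graph. Ours reveals an exact Fourier coefficient, and a single such query separates any two fixed kernels. We deal with this in Section 5 by combining Riesz products with a Gaussian perturbation supported on a small-bias set.

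The special role of even exponents, and the use of moment matching to exhibit it, go back to [11]. Moment matching under a norm constraint is used in tolerant testing [2, 10]. Our stability result is related to the theorem that only analytic functions operate on absolutely convergent Fourier series [8].

All our lower bounds concern algorithms that treat the kernel as a black box. They do not apply to a known kernel, such as the Gaussian, whose measure $\mu$ can be sampled. Proofs are collected in the appendix.

## 2 Notation

The exponent $q\in(1,\infty)$ is fixed and $p=q/(q-1)$. The letters $c,C$ denote positive constants that depend only on $q$. They may change between occurrences unless they carry a subscript. We write $A\asymp B$ for $cB\le A\le CB$. When $q$ is not an even integer, we put

$$\alpha:=q/2=s+\beta,\qquad s\in\{0,1,2,\dots\},\quad 0<\beta<1,$$

so that $q\kappa=2\beta(1-\beta)$. For a random variable $U$, let $\|U\|_q=(\mathbb E|U|^q)^{1/q}$. The Chebyshev polynomials $\mathsf T_k$ satisfy $\mathsf T_k(\cos\theta)=\cos k\theta$.

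For odd $N\ge3$, let $\Gamma_N$ be the subgroup of order $N$ in $\mathbb R/2\pi\mathbb Z$. Let $\mathcal S_N$ be the set of symmetric probability measures on $\Gamma_N$, and let $\lambda_0$ be the uniform one. For $x\in\mathbb Z$ put $\hat\lambda(x)=\int\cos(xt)\,d\lambda(t)$. For $\lambda\in\mathcal S_N$, these coefficients are determined by those indexed by $I_N:=\{1,\dots,(N-1)/2\}$.

## 3 Preliminaries: Kernel Algorithms for RKBS Embeddings

Let $\mathcal K$ be the class of kernels (1). Let $\mathcal K_0$ consist of those on $\mathbb R$ for which $\psi$ is a Schwartz function and $\mu$ has a strictly positive density. For $K\in\mathcal K_0$, the distance (2) is a metric.

The RKBS associated with $K$ and $q$ is

$$\mathcal B=\Big\{f_u(x)=\int u(t)e^{i\langle x,t\rangle}\,d\mu(t):u\in L^p(\mu)\Big\},\qquad\|f_u\|_{\mathcal B}=\|u\|_{L^p(\mu)}.$$

A *sample* consists of points $X_1,\dots,X_m$ and $Y_1,\dots,Y_m$, with empirical measures $\mathbb P_m$ and $\mathbb Q_m$. We write $F:=\phi_{\mathbb P_m}-\phi_{\mathbb Q_m}$ and $\gamma:=\gamma_K(\mathbb P_m,\mathbb Q_m)=\|F\|_{L^q(\mu)}$.

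The empirical version of the classification risk in [16, Section A.2] is $-\operatorname{Re}\int f\,d(\mathbb P_m-\mathbb Q_m)$. If $\gamma>0$, Hölder's inequality shows that its unique minimizer over the unit ball of $\mathcal B$ is

$$f_K(x)=\gamma^{1-q}\int\overline{F(t)}\,|F(t)|^{q-2}e^{i\langle x,t\rangle}\,d\mu(t).\tag{4}$$

The integrand is taken to be zero where $F$ vanishes. The function $f_K$ is real because $\mu$ is symmetric.

Let $(Z_j,\eta_j)$ be independent labelled points: $\eta_j$ is a uniform sign, and $Z_j$ has law $\mathbb P_m$ if $\eta_j=1$ and $\mathbb Q_m$ otherwise. Since $F(t)/2=\mathbb E[\eta_1e^{i\langle Z_1,t\rangle}]$, we have

$$\int|F/2|^{2j}\,d\mu=\mathbb E\big[\eta_1\cdots\eta_{2j}\,\psi(Z_1-Z_2+\dots+Z_{2j-1}-Z_{2j})\big].\tag{5}$$

For $2j=q$, this is the closed form of [16].

**Definition 1** (Kernel algorithm). *A kernel algorithm with budget $T$ receives a sample and a random seed, and makes at most $T$ queries. A query is any pair $(x,y)\in\mathbb R^d\times\mathbb R^d$, and its answer is the exact value $K(x,y)$. The queries and the output are arbitrary measurable functions of the information received so far. The algorithm solves a task if its output is correct with probability at least $2/3$ for every sample and every $K\in\mathcal K$.*

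Queries need not be sample points, so arrays of every order in (5) are available. Our upper bounds hold uniformly in $d$. Each lower bound already holds for one fixed sample in $[0,1]$ and kernels in $\mathcal K_0$. It extends to any $d$ on multiplying by a Gaussian kernel in the remaining coordinates.

We use two classical estimates. First, Hoeffding's inequality implies that independent centered complex random variables with $|\xi_j|\le b_j$ satisfy

$$\Big\|\sum_j\xi_j\Big\|_{\ell}\le C_\ell\Big(\sum_jb_j^2\Big)^{1/2},\qquad1\le\ell<\infty.\tag{6}$$

Second, Jackson's theorem [5, Chapter 7] approximates $|x|^q$ on $[-1,1]$ within $Ck^{-q}$ by a polynomial of degree at most $2k$. Taking its even part gives a polynomial $W_k$ of degree at most $k$ with

$$\sup_{0\le y\le1}|W_k(y)-y^{q/2}|\le Ck^{-q}.\tag{7}$$

## 4 Kernel Evaluation Complexity of RKBS Embeddings

Let $T_q(m,\epsilon)$ be the least budget with which a kernel algorithm estimates $\gamma$ within $\epsilon$.

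**Theorem 2** (Exponential cost). *Suppose $q$ is not an even integer. Then for $m^{-1/2}\le\epsilon\le c$,*

$$e^{c/\epsilon}\le T_q(m,\epsilon)\le e^{C/\epsilon}.$$

**Remark 3.** The lower bound also applies to estimating $\gamma_K(\mathbb P,\mathbb Q)$ from i.i.d. samples of any size. To see this, take $\mathbb P,\mathbb Q$ to be the hard empirical measures, from which draws can be simulated without queries. Thus an estimator that attains the rate $m^{-1/2}$ uniformly over $K,\mathbb P,\mathbb Q$ needs $e^{\Omega(\sqrt m)}$ evaluations. This is the rate given by [16, Theorem 9] for $q>2$. With independent draws from $\mu$, on the other hand, Hoeffding's inequality shows that $O(\epsilon^{-2q})$ draws suffice, as in [16, Section A.9].

### 4.1 When does a polynomial budget suffice?

For $0<a<b$, let $T_q(m;a,b)$ be the least budget needed to decide between $\gamma\le a$ and $\gamma\ge b$, given that one of them holds. Define

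$$D(a,b):=\frac{(a/b)^{1/\kappa-1}}{(b^q-a^q)^{1/q}}.$$

**Theorem 4** (Cost of a threshold decision). *Suppose $q$ is not an even integer. Let $0<a<b\le1/8$, $\epsilon:=\min(a,b-a)$ and $m\ge C\epsilon^{-2}$. Then*

$$\epsilon^{C}e^{cD(a,b)}\le T_q(m;a,b)\le\epsilon^{-C}e^{CD(a,b)}.$$

**Corollary 5.** *Suppose $q$ is not an even integer. Let $a_m=C_*m^{-1/2}$, with $C_*$ a sufficiently large constant, and let $2\le R_m\le1/(8a_m)$. As $m\to\infty$, the budget $T_q(m;a_m,R_ma_m)$ is polynomially bounded if and only if $R_m=\Omega\big((\sqrt m/\log m)^\kappa\big)$.*

For example, at $q=3$ the best factor is $m^{1/12}$ up to a logarithm, although $q=2$ and $q=4$ both allow exact computation with a polynomial budget.

### 4.2 Classification and Stability

Asking only for a label does not remove the difficulty.

**Theorem 6** (Cost of one label). *Suppose $q$ is not an even integer and $m^{-1/2}\le\epsilon\le c$. There are a sample and a point $x$ such that finding the sign of $f_K(x)$, given that $\gamma>0$ and $|f_K(x)|\ge\epsilon$, requires budget $e^{c/\epsilon}$.*

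This concerns the risk minimizer in $\mathcal B$. Its dual element is proportional to $\int K(\cdot,x)\,d(\mathbb P_m-\mathbb Q_m)(x)$, the Parzen window rule of [16, Section A.2]. The sign of that function costs only $2m$ evaluations, but it does not depend on $q$.

The same construction describes the effect of approximating the kernel. Let $\omega_q(\delta)$ be the supremum of $|\gamma_K(\mathbb P,\mathbb Q)-\gamma_{K'}(\mathbb P,\mathbb Q)|$ over all $\mathbb P,\mathbb Q$ and all $K,K'\in\mathcal K$ with $\|K-K'\|_\infty\le\delta$.

**Theorem 7** (Dependence on the kernel). *If $q$ is an even integer, then $\omega_q(\delta)\le2\delta^{1/q}$. Otherwise $\omega_q(\delta)\asymp1/\log(1/\delta)$ for $0<\delta\le c$.*

### 4.3 Even Exponents

**Theorem 8.** *Suppose $q\ge4$ is an even integer. Then for $m^{-1/2}\le\epsilon\le c$,*

$$\frac{c\,\epsilon^{-q}}{\log(1/\epsilon)}\le T_q(m,\epsilon)\le C\epsilon^{-q-1}\log^{3/2}(1/\epsilon).$$

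At $\epsilon=m^{-1/2}$, this replaces the $O(m^q)$ evaluations of [16] by $O(m^{(q+1)/2}\log^{3/2}m)$. The upper bound counts evaluations only. We do not claim that its running time is polynomial.

## 5 Concrete Examples of Hard Kernels

The hard kernels are built in three steps. Example 1 turns measures on $\Gamma_N$ into smooth kernels. Example 2 produces measures whose Fourier coefficients are exponentially close but which give different distances. Example 3 hides the remaining discrepancy from exact queries.

**Example 1** (From $\Gamma_N$ to the real line). Fix a real, even, smooth function $\chi$ supported in $(-\frac14,\frac14)$ with $\int\chi^2=1$, and let $\Delta=\chi*\chi$. For $\tau>0$ and $\lambda\in\mathcal S_N$, define

$$\psi_\lambda(x)=e^{-\tau^2x^2/2}\sum_{l\in\mathbb Z}\hat\lambda(l)\Delta(x-l),\qquad K_\lambda(x,y)=\psi_\lambda(x-y).$$

**Lemma 9.** *The kernel $K_\lambda$ belongs to $\mathcal K_0$. Writing $\mu_\lambda$ for its measure in (1), the following hold.*

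*(a) A query to $K_\lambda$ can be answered by reading at most one coefficient $\hat\lambda(x)$, $x\in I_N$.*

*(b) $\|K_\lambda-K_{\lambda'}\|_\infty\le\|\hat\lambda-\hat\lambda'\|_\infty$.*

*(c) If $H$ is continuous and $2\pi$-periodic, then $\int H\,d\mu_\lambda\to\int H\,d\lambda$ as $\tau\to0$, uniformly in $\lambda$.*

Our hard samples and test points will be integers in $[0,N]$. Dividing them by $N$ and replacing $\psi_\lambda(x)$ by $\psi_\lambda(Nx)$ moves them to $[0,1]$.

**Example 2** (Mixtures of Riesz products). Let $q^*=2\lceil q/2\rceil$, $L=q^*+1$, $1\le n\le m$ and $N=L^{2n+1}$. Write $m=m_1+\dots+m_n$ with integers $1\le m_j\le2m/n$. For each $j$, let the first sample contain $m_j$ copies of $L^j$ and the second $m_j$ copies of $L^{n+j}$. Thus

$$F(t)=\sum_{j=1}^n\frac{m_j}m\big(e^{iL^jt}-e^{iL^{n+j}t}\big).$$

For a random variable $U$ in $[-\frac12,\frac12]$, define a mixture of Riesz products [18, Chapter V] by

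$$d\lambda_U(t)=\mathbb E\prod_{j=1}^n\big(1+2U\cos(L^jt)\big)\,d\lambda_0(t).$$

**Lemma 10.** *We have $\lambda_U\in\mathcal S_N$. For any two such variables $U,V$,*

$$\|\hat\lambda_U-\hat\lambda_V\|_\infty\le\sup_{j\ge0}|\mathbb EU^j-\mathbb EV^j|,\qquad\big|\|F\|_{L^q(\lambda_U)}-\|U\|_q\big|\le C_0n^{-1/2}.$$

So the kernel records the integer moments of $U$, while the distance approximates $\|U\|_q$. The next lemma separates the two.

**Lemma 11.** *Suppose $q$ is not an even integer and $0<a<b\le1/4$. There are random variables $U,V$ in $[-\frac12,\frac12]$ with*

$$\|U\|_q\le a,\qquad\|V\|_q=b,\qquad\sup_{j\ge0}|\mathbb EU^j-\mathbb EV^j|\le4e^{-cD(a,b)}.$$

Independent noise of this size on all Fourier coefficients would destroy positivity, because there are too many of them. An algorithm reads only $T$ coefficients, however, so it is enough that any $T$ of them carry nearly independent noise. For this we use a random small-bias set, as in [1].

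**Example 3** (A Gaussian mask). Given $T\ge1$, let $M=\lceil32T^2\log(4N)\rceil$. By Hoeffding's inequality and a union bound, there are $t_1,\dots,t_M\in\Gamma_N$ with

$$\Big|\frac1M\sum_{l=1}^M\cos(xt_l)\Big|\le\frac1{4T}\qquad\text{for all integers }x\not\equiv0\pmod N.\tag{8}$$

For independent standard normal variables $g_l$, define

$$\nu_g=\frac1{2M}\sum_{l=1}^M\Big(1+\frac{g_l}{10\sqrt M}\Big)\frac{\delta_{t_l}+\delta_{-t_l}}2+\theta_g\lambda_0,$$

where $\theta_g$ is chosen to make the total mass one.

**Proposition 12.** *Let $\lambda_-,\lambda_+\in\mathcal S_N$ satisfy $\|\hat\lambda_+-\hat\lambda_-\|_\infty\le\delta$, and let $0<w<1$. Suppose a randomized algorithm adaptively reads at most $T$ exact Fourier coefficients of*

$$\lambda=(1-w)\lambda_\pm+w\nu\tag{9}$$

*and identifies the sign with probability at least $2/3$, for both signs and every $\nu\in\mathcal S_N$. Then*

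$$T\ge c\Big(\frac{w}{\delta\log N}\Big)^{2/5}.$$

## 6 Conclusion & Discussion

The computational drawback observed in [16] cannot be removed by a better use of the kernel. For the spaces (1)–(2), black-box access reaches statistical accuracy with polynomially many evaluations exactly when $q$ is an even integer. For every other $q$, draws from $\mu$ are exponentially more useful than values of $K$, although the two determine the same space. An efficient algorithm for these exponents must therefore use further information about the kernel. For even $q\ge4$, the exact exponent of $m$ between $q/2$ and $(q+1)/2$ remains open.

## A Appendix: Proofs

We prove the results of Section 5 first, and then deduce those of Section 4.

### A.1 Proof of Lemma 9

The function $\Delta$ is supported in $(-\frac12,\frac12)$, satisfies $\Delta(0)=1$, and has a nonnegative transform $\tilde\Delta(t)=\int\Delta(x)e^{-ixt}dx$. Poisson summation gives

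$$\sum_{l\in\mathbb Z}e^{itl}\Delta(x-l)=\sum_{j\in\mathbb Z}\tilde\Delta(t+2\pi j)\,e^{i(t+2\pi j)x}.$$

Setting $x=0$ shows that the weights on the right sum to one. Integrate over $t\sim\lambda$. It follows that $\psi_\lambda$ is the characteristic function of $\xi+\tau g$, where $\xi$ modulo $2\pi$ has law $\lambda$ and $g$ is an independent standard normal variable.

This law has a strictly positive density, and it is symmetric because $\psi_\lambda$ is real. Every derivative of $\sum_l\hat\lambda(l)\Delta(x-l)$ is bounded, so $\psi_\lambda$ is a Schwartz function.

At each $x$ at most one translate of $\Delta$ is nonzero, and $|\Delta|\le1$. This proves (a) and (b). Part (c) follows from the bound $\mathbb E\sup_t|H(t+\tau g)-H(t)|$, which tends to zero by uniform continuity. $\square$

### A.2 Proof of Lemma 10

For integers $k_1,\dots,k_{2n}$ with $|k_j|\le L-1$,

$$\sum_{j=1}^{2n}k_jL^j\equiv0\pmod N\quad\Longrightarrow\quad k_1=\dots=k_{2n}=0.\tag{10}$$

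Indeed, the first nonzero $k_j$ would have to be divisible by $L$.

Fix $\rho\in[-\frac12,\frac12]$. The density of $\lambda_\rho$ is even and nonnegative, and it equals

$$\sum_{k\in\{-1,0,1\}^n}\rho^{\sum_j|k_j|}\exp\Big(it\sum_jk_jL^j\Big).$$

Since $L\ge3$, these frequencies are distinct modulo $N$ by (10). Hence $\lambda_\rho$ has mass one. Moreover, for each $x$, either $\hat\lambda_\rho(x)=0$ for all $\rho$, or $\hat\lambda_\rho(x)=\rho^j$ for all $\rho$, with $j$ depending only on $x$. Averaging over $\rho$ proves the first inequality.

Now regard $|F-\rho|^{q^*}$ times the density of $\lambda_\rho$ as a trigonometric polynomial in the $2n$ angles $L^jt$. Its degree in each angle is at most $q^*/2+1\le L-1$. By (10), its average over $\Gamma_N$ equals its average over independent uniform angles. Therefore

$$\int|F-\rho|^{q^*}d\lambda_\rho=\mathbb E\Big|\sum_{j=1}^n\frac{m_j}m(z_j-\rho-z_{n+j})\Big|^{q^*},$$

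where the $z_j$ are independent and of modulus one, with mean $\rho$ for $j\le n$ and mean zero for $j>n$. Since $q\le q^*$, (6) gives $\|F-\rho\|_{L^q(\lambda_\rho)}\le C_0n^{-1/2}$. Minkowski's inequality under the joint law of $(U,t)$ finishes the proof. $\square$

### A.3 Proof of Lemma 11

*Step 1: a signed measure.* Let $k\ge1$ be an integer, $h=k^{-2}$ and $0<u\le c_2h$, with $c_2$ small. We construct a signed measure $\zeta=\zeta_+-\zeta_-$ on $[0,1]$ that annihilates all polynomials of degree at most $k$ and satisfies

$$|\zeta|([0,1])\le1,\qquad\int y^\alpha d\zeta_-\le C_1u^\alpha,\qquad\int y^\alpha d\zeta_+\ge c_1u^\alpha(h/u)^{\beta(1-\beta)}.\tag{11}$$

Put $v=h^{1-\beta}u^\beta$. For $c_2$ small enough, $2(s+1)u\le v\le h/16$.

Let $Q(y)=\mathsf T_k(1-2y)$, so that $Q(\sin^2\theta)=\cos2k\theta$. This identity shows that $\frac12\le Q\le1$ on $[0,h/16]$. It also shows that the zeros $\xi_l=\sin^2\frac{(2l-1)\pi}{4k}$, $1\le l\le k$, satisfy

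$$\xi_l\ge l^2h/4,\qquad|Q'(\xi_l)|\ge k\,\xi_l^{-1/2}.$$

The polynomial

$$\Omega(y)=Q(y)(y-v)\prod_{j=0}^s(y-ju)$$

has $k+s+2$ simple zeros. By Lagrange interpolation, the measure

$$\tilde\zeta=u^sv\sum_{z:\,\Omega(z)=0}\frac{\delta_z}{\Omega'(z)}$$

annihilates polynomials of degree at most $k+s$. At the three kinds of zeros,

$$0<\Omega'(v)\asymp v^{s+1},\qquad|\Omega'(ju)|\ge u^sv/4,\qquad|\Omega'(\xi_l)|\ge ck\,\xi_l^{s+3/2}.$$

For $\vartheta\in\{0,\alpha\}$, the last bound gives

$$\sum_l\frac{\xi_l^\vartheta}{|\Omega'(\xi_l)|}\le Ch^{\vartheta-s-1}\sum_{l\ge1}l^{2(\vartheta-s)-3}\le Ch^{\vartheta-s-1}.$$

The series converges because $\beta<1$. Taking $\vartheta=0$, we find that $|\tilde\zeta|$ has mass at most

$$C\big(1+(u/v)^s+u^svh^{-s-1}\big)\le C.$$

Taking $\vartheta=\alpha$, the atoms other than $v$ contribute at most $Cu^\alpha+Cu^svh^{\beta-1}\le Cu^\alpha$ to $\int y^\alpha d|\tilde\zeta|$. The atom at $v$ is positive and contributes at least

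$$cu^sv^\beta=cu^\alpha(h/u)^{\beta(1-\beta)}.$$

Dividing $\tilde\zeta$ by a constant gives (11).

*Step 2: choice of parameters.* Put $A=(2a)^q$ and $B=(2b)^q\le\frac12$. Let $A_0=\min(A,B-A)$ and $B_0=A_0+B-A$, and choose

$$u=(A_0/C_1)^{1/\alpha},\qquad k=\big\lfloor c_3u^{-1/2}(A_0/B_0)^{1/(q\kappa)}\big\rfloor.$$

If $B\ge2A$, then $(A_0,B_0)=(A,B)$ and $b^q-a^q\asymp b^q$. Otherwise $A_0=B-A$, $B_0=2A_0$ and $a\asymp b$. In both cases the expression inside the floor is $\asymp D(a,b)$, so $k+1\ge cD(a,b)$.

If $k=0$, take $U=0$ and $V=b$. If $k\ge1$, then

$$h/u\ge c_3^{-2}(B_0/A_0)^{1/(\beta(1-\beta))}.$$

For $c_3$ small, Step 1 therefore applies and gives $\int y^\alpha d\zeta_-\le A_0$ and $\int y^\alpha d\zeta_+\ge B_0$.

The measures $\zeta_\pm$ have the same mass, which is at most $\frac12$. Add $(A-A_0)\delta_1$ to each, and complete each to a probability measure with an atom at zero. The resulting variables $S_\pm$ have the same first $k$ moments, with $\mathbb ES_-^\alpha\le A$ and $\mathbb ES_+^\alpha\ge B$.

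Let $U=\eta\sqrt{S_-}/2$ and $V=\eta\sqrt{S_+}/2$, where $\eta$ is an independent uniform sign. Then $\|U\|_q\le a$ and $\|V\|_q\ge b$. The moments of $U$ and $V$ agree up to order $2k$. Since $|U|,|V|\le\frac12$, all higher moments differ by at most $4^{-k}\le4e^{-cD(a,b)}$. Finally, mix the law of $V$ with that of $U$ to make $\|V\|_q=b$. This does not increase any difference of moments. $\square$

### A.4 Proof of Proposition 12

We need a standard information bound, stated here for adaptive queries.

**Lemma 13.** *Let $G$ be a centered Gaussian vector indexed by a finite set $I$. Suppose every principal submatrix of its covariance of order at most $T$ has smallest eigenvalue at least $\sigma^2$. Let $f_\pm:I\to\mathbb R$ satisfy $\|f_+-f_-\|_\infty\le\delta$. If a randomized algorithm adaptively reads at most $T$ coordinates of $f_\pm+G$, then its two output laws are within $\sqrt T\delta/(2\sigma)$ in total variation.*

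*Proof.* Condition on the seed. We may assume that the algorithm reads exactly $\min(T,|I|)$ distinct coordinates $x_1,x_2,\dots$.

Given the earlier answers, the $j$th answer is Gaussian under both hypotheses, with a common variance $v_j$ and with means differing by some $d_j$. Both $v_j$ and $d_j$ depend only on $x_1,\dots,x_j$. By the chain rule, the Kullback–Leibler divergence between the transcripts is $\mathbb E\sum_jd_j^2/(2v_j)$.

For each fixed sequence of coordinates, the same chain rule identifies this sum with $\frac12z^\top\Sigma^{-1}z$. Here $z$ and $\Sigma$ are the restrictions of $f_+-f_-$ and of the covariance to that sequence. Thus the sum never exceeds $T\delta^2/(2\sigma^2)$. Pinsker's inequality gives the claim. $\square$

*Proof of Proposition 12.* Necessarily $T\ge1$. Take $\nu=\nu_g$ in (9). By Markov's inequality, $\sum_lg_l^2\le100M$ with probability at least $0.99$. On this event each of the $M$ weights in $\nu_g$ lies in $[0,1/M]$, so $\nu_g\in\mathcal S_N$.

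Run the algorithm whether or not this event occurs, extending its rules arbitrarily to impossible answers. Under either sign it is correct with probability at least $0.66$. Its two output laws are therefore at distance at least $0.32$.

For $x\in I_N$, the coefficients of (9) are

$$\hat\lambda(x)=(1-w)\hat\lambda_\pm(x)+\frac w{2M}\sum_l\cos(xt_l)+\frac w{20M}G(x),\qquad G(x):=\frac1{\sqrt M}\sum_lg_l\cos(xt_l).$$

If $x,x'\in I_N$, then $x+x'\not\equiv0$, and $x-x'\equiv0$ only when $x=x'$. By (8) and the product formula for cosines,

$$\big|\mathbb EG(x)G(x')-\tfrac12\mathbf 1_{x=x'}\big|\le\frac1{4T}.$$

Every principal submatrix of order at most $T$ thus has smallest eigenvalue at least $\frac14$. Lemma 13, with $\sigma=w/(40M)$, gives

$$0.32\le20\sqrt TM\delta/w\le CT^{5/2}\delta\log N/w.\qquad\square$$

### A.5 Proof of Theorem 4

**Lower bound.** Let $a'=a-\epsilon/2$ and $b'=b+\epsilon/2\le\frac14$. Then $a'\asymp a$, $b'\asymp b$ and $b'-a'\asymp b-a$. Since $b^q-a^q\asymp b^{q-1}(b-a)$, it follows that $D(a',b')\asymp D(a,b)$.

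Take $U,V$ from Lemma 11 for $(a',b')$, and use Example 2 with $n=\lceil(4C_0/\epsilon)^2\rceil\le m$. By Lemma 10, $\|F\|_{L^q(\lambda_U)}\le a-\epsilon/4$ and $\|F\|_{L^q(\lambda_V)}\ge b+\epsilon/4$. With $\theta=(\epsilon/4)^q$, this gives

$$\int|F|^qd\lambda_U\le a^q-\theta,\qquad\int|F|^qd\lambda_V\ge b^q+\theta.$$

Set $\lambda_-=\lambda_U$, $\lambda_+=\lambda_V$ and $w=2^{-q-1}\theta$. Because $|F|\le2$, passing from $\lambda_\pm$ to any $\lambda$ of the form (9) changes the integral by at most $\theta/2$. By Lemma 9(c), we can fix $\tau$ so that passing from $\lambda$ to $\mu_\lambda$ changes it by at most another $\theta/2$.

Hence $K_\lambda$ gives $\gamma\le a$ for the minus sign and $\gamma\ge b$ for the plus sign, whatever $\nu$ is. By Lemma 9(a), a kernel algorithm for this decision yields an algorithm as in Proposition 12. Here $\delta=4e^{-cD(a,b)}$ and $\log N\le C\epsilon^{-2}$, so

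$$T_q(m;a,b)\ge c\big(\epsilon^{q+2}e^{cD(a,b)}\big)^{2/5}.$$

As $\epsilon\le1/16$, the leading constant can be absorbed into the power of $\epsilon$.

**Upper bound.** Write $y=y(t)=|F(t)/2|^2\in[0,1]$, so that $\int y^\alpha d\mu=(\gamma/2)^q$.

**Lemma 14.** *Let $W(y)=\sum_{j\le k}w_jy^j$ be a real polynomial with $|W|\le H$ on $[0,1]$. Then $\sum_j|w_j|\le3H6^k$. Moreover, $\int W(y)\,d\mu$ can be estimated within $\theta$ with budget $\lceil3(3H6^k/\theta)^2\rceil$.*

*Proof.* The coefficients of $W$ in the basis $\mathsf T_j(2y-1)$ have modulus at most $2H$. The monomial coefficients of $\mathsf T_j(2y-1)$ alternate in sign, so their moduli sum to $|\mathsf T_j(-3)|\le6^j$. This proves the bound on $S:=\sum_j|w_j|$.

Draw $j$ with probability $|w_j|/S$, and multiply the random variable in (5) by $S\operatorname{sign}(w_j)$. The result is an unbiased estimate of $\int W(y)\,d\mu$ that is bounded by $S$ and uses one query. Average independent copies and apply Chebyshev's inequality. $\square$

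Now put $A=(a/2)^q$ and $B=(b/2)^q$. By Lemma 14, it suffices to find $W$ of degree at most $C(1+D(a,b))$, bounded by $\epsilon^{-C}$, whose integrals in the two cases are separated by a known gap of length at least $\epsilon^C$. Let $C_2$ be a large constant, fixed below.

*Case $b\le C_2a$.* Here $D(a,b)\asymp(B-A)^{-1/q}$ and $B-A\ge(\epsilon/2)^q$. The polynomial in (7), with error at most $(B-A)/4$, has the required properties.

*Case $b>C_2a$.* Put

$$u=A^{1/\alpha}=a^2/4,\qquad k=\big\lceil C_3u^{-1/2}(a/b)^{1/\kappa}\big\rceil,\qquad h=k^{-2},\qquad v=h^{1-\beta}u^\beta.$$

Then $k\le C(1+D(a,b))$ and $k\sqrt u\le C_3C_2^{-1/\kappa}+1/16$. Once $C_3$ is chosen, we take $C_2\ge2$ large enough to make the last expression at most one. Then $u\le v\le h$.

Consider the Fejér polynomials

$$J_l(y)=\frac{1-\mathsf T_l(1-2y)}{2l^2y},\qquad J_l(\sin^2\theta)=\Big(\frac{\sin l\theta}{l\sin\theta}\Big)^2.$$

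They have degree $l-1$ and satisfy $0\le J_l(y)\le\min(1,1/(l^2y))$ on $[0,1]$. Also $J_l(y)\ge4/\pi^2$ when $l^2y\le1$. Consequently,

$$R(y):=\sum_{l\in\{1,2,4,\dots\},\ l\le k}l^{2(1-\beta)}J_l(y)\asymp\max(y,h)^{\beta-1}.$$

The upper estimate follows by summing geometric series. The lower one follows by keeping the largest $l$ with $l^2\max(y,h)\le1$. Define

$$W(y)=v^\beta y^s+(h/v)^{1-\beta}y^{s+1}R(y).$$

This polynomial has degree at most $k+s$ and is bounded by $C/u\le\epsilon^{-C}$.

For $y\le v$, its first term is at least $y^\alpha$. For $y>v$, its second term is at least $cy^\alpha(\min(y,h)/v)^{1-\beta}\ge cy^\alpha$. Thus $\gamma\ge b$ implies $\int W\,d\mu\ge c_4B$.

If $\gamma\le a$, then $\int y^sd\mu\le u^s$ by Hölder's inequality. Therefore

$$\int W\,d\mu\le v^\beta u^s+C(h/v)^{1-\beta}A\le C_4A(h/u)^{\beta(1-\beta)}\le C_4C_3^{-q\kappa}B.$$

The constants $c_4,C_4$ do not depend on $C_2,C_3$. Choose $C_3$ so that the last bound is at most $c_4B/2$. The gap is then at least $c_4B/2\ge\epsilon^C$. $\square$

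### A.6 Proofs of Theorem 2 and Corollary 5

For the lower bound in Theorem 2, let $a=C'\epsilon$ and $b=4a$, where $C'\ge1$ is large enough for Theorem 4 to apply whenever $m\ge\epsilon^{-2}$. An estimate within $\epsilon$ decides between $\gamma\le a$ and $\gamma\ge b$, and $D(a,b)\asymp1/\epsilon$. For small $\epsilon$, the power of $\epsilon$ in Theorem 4 is absorbed by the exponential.

For the upper bound, use (7) with $k\le C/\epsilon$ and error at most $(\epsilon/2)^q/2$. Apply Lemma 14 with the same error. This gives an estimate $E$ of $(\gamma/2)^q$ within $(\epsilon/2)^q$, using $e^{C/\epsilon}$ queries. Output $2\max(E,0)^{1/q}$, and use $|x^{1/q}-z^{1/q}|\le|x-z|^{1/q}$ for $x,z\ge0$.

In Corollary 5, $\min(a,b-a)=a_m$ and $D(a_m,R_ma_m)\asymp\sqrt m\,R_m^{-1/\kappa}$. By Theorem 4, the budget is polynomial exactly when this quantity is $O(\log m)$. $\square$

### A.7 Proof of Theorem 6

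For $a\le1/16$, apply Lemma 11 with $b=4a$ and Example 2 with $n=\lceil(C_0/a)^2\rceil$. We obtain

$$\|F\|_{L^q(\lambda_U)}\le2a,\qquad3a\le\|F\|_{L^q(\lambda_V)}\le5a,\qquad\|\hat\lambda_U-\hat\lambda_V\|_\infty\le4e^{-c/a}.\tag{12}$$

Take $a=C_5\epsilon$ with $C_5=\max(C_0,16\cdot6^{q-1})$, so that $n\le m$. Define

$$d\lambda_\pm=\tfrac12(1\pm\cos t)\,d\lambda_V+\tfrac12(1\mp\cos t)\,d\lambda_U.$$

The measures $\lambda_U,\lambda_V$ are invariant under the shift $t\mapsto t+2\pi/L$. Since $L\ge3$, averaging over these shifts annihilates $e^{\pm it}$ and $e^{2it}$. Hence, for every $H$ invariant under the shift,

$$\int H\,d\lambda_\pm=\tfrac12\int H\,d(\lambda_U+\lambda_V),\qquad\int He^{it}\,d\lambda_\pm=\pm\tfrac14\int H\,d(\lambda_V-\lambda_U).\tag{13}$$

In particular $\lambda_\pm\in\mathcal S_N$ and $\|F\|_{L^q(\lambda_\pm)}\le5a$. Multiplication by $\cos t$ averages two Fourier coefficients, so $\|\hat\lambda_+-\hat\lambda_-\|_\infty\le4e^{-c/a}$.

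Each sample point $z$ is a multiple of $L$. The continuous function $H_z=\overline F|F|^{q-2}e^{izt}$ is therefore invariant under the shift. Its integrals against symmetric measures are real, and

$$\int H_z\,d(\mathbb P_m-\mathbb Q_m)(z)=|F|^q.$$

By (12), some sample point $z$ thus satisfies

$$\Big|\int H_z\,d(\lambda_V-\lambda_U)\Big|\ge\tfrac12(3^q-2^q)a^q\ge a^q/2.$$

Let $x=z+1$. By (13), the two integrals $\int H_ze^{it}d\lambda_\pm$ have opposite signs and modulus at least $a^q/8$.

Choose $w=ca^q$ and $\tau$ small enough. For every $\lambda$ in (9), the integral $\int H_ze^{it}d\mu_\lambda$ then keeps its sign and has modulus at least $a^q/16$, while $0<\gamma\le6a$. By (4),

$$|f_{K_\lambda}(x)|\ge\frac{a}{16\cdot6^{q-1}}\ge\epsilon,$$

and the sign of $f_{K_\lambda}(x)$ identifies the sign in (9). Proposition 12 gives $T\ge c(a^{q+2}e^{c/a})^{2/5}$, which is at least $e^{c/\epsilon}$ for small $\epsilon$. $\square$

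### A.8 Proof of Theorem 7

Identity (5) holds for arbitrary $\mathbb P,\mathbb Q$. It shows that replacing $K$ by $K'$ changes each $\int|F/2|^{2j}d\mu$ by at most $\delta$. Taking $2j=q$ settles the even case.

For other $q$, (7) and the coefficient bound in Lemma 14 give

$$|\gamma_K(\mathbb P,\mathbb Q)^q-\gamma_{K'}(\mathbb P,\mathbb Q)^q|\le C(k^{-q}+6^k\delta).$$

The upper bound follows on choosing $k=\lfloor\frac14\log(1/\delta)\rfloor$.

For the lower bound, use (12) with $m=n$ and $a=c/\log(4/\delta)$. By Lemma 9(b), the kernels $K_{\lambda_U}$ and $K_{\lambda_V}$ are uniformly within $\delta$. By Lemma 9(c), their distances on this sample differ by at least $a/2$ when $\tau$ is small. $\square$

### A.9 Proof of Theorem 8

**Upper bound.** We complete an array of kernel values from random entries and use the completion as a control variate. The completion step is in the spirit of [7]. Its analysis uses Maurey's empirical method and a fast-rate argument as in [15].

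Draw $n=\lceil C\epsilon^{-2}\rceil$ labelled points as in Section 3, and let $F'(t)=\frac2n\sum_j\eta_je^{i\langle Z_j,t\rangle}$. By (6) and Markov's inequality, $\|F'-F\|_{L^q(\mu)}\le\epsilon/2$ with probability at least $0.9$. Condition on these points.

For $J=(j_1,\dots,j_q)\in\{1,\dots,n\}^q$, put

$$\Psi(J)=\psi(Z_{j_1}-Z_{j_2}+\dots-Z_{j_q}),\qquad\eta_J=\eta_{j_1}\cdots\eta_{j_q}.$$

For uniform $J$, we have $\|F'/2\|_{L^q(\mu)}^q=\mathbb E_J[\eta_J\Psi(J)]$. The array $\Psi$ lies in the compact convex hull $\mathcal C$ of the arrays

$$J\mapsto\cos(\varphi_{j_1}-\varphi_{j_2}+\dots-\varphi_{j_q}),\qquad\varphi\in[0,2\pi]^n.$$

Let $n^{-q}\le\theta\le1$. By Hoeffding's inequality and a union bound over the $n^q$ entries, each element of $\mathcal C$ is uniformly within $\theta/2$ of an average of $\lceil C\theta^{-2}\log n\rceil$ such arrays. Round the angles to a grid of mesh $\theta/(2q)$. This gives a uniform $\theta$-net of $\mathcal C$ of size at most $e^{H_\theta}$, where $H_\theta=C\theta^{-2}n\log^2n$.

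Let $T=\lceil C\epsilon^{-q-1}\log^{3/2}(1/\epsilon)\rceil$. Query $T$ independent uniform entries of $\Psi$, and let $\hat\Psi\in\mathcal C$ be the array of least Euclidean norm that agrees with the answers.

Suppose a net element differs from $\Psi$ by more than $\theta$ on more than a fraction $2H_\theta/T$ of the entries. The queries miss all those entries with probability at most $e^{-2H_\theta}$. A union bound shows that, with probability at least $0.9$, no such miss occurs for any net element at any dyadic $\theta\in[n^{-q},1]$.

The net element nearest to $\hat\Psi$ is within $\theta$ of $\Psi$ at every queried entry. On the preceding event, therefore,

$$\Pr_J\big(|\hat\Psi(J)-\Psi(J)|>2\theta\big)\le2H_\theta/T$$

at every such scale. Summing over the $O(\log n)$ scales gives

$$\mathbb E_J(\hat\Psi(J)-\Psi(J))^2\le Cn^{-2q}+Cn\log^3n/T\le Cn\log^3n/T.$$

Now query $T$ fresh uniform entries $J_1,\dots,J_T$ and form

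$$E=\mathbb E_J[\eta_J\hat\Psi(J)]+\frac1T\sum_{l=1}^T\eta_{J_l}\big(\Psi(J_l)-\hat\Psi(J_l)\big).$$

Given $\hat\Psi$, this is an unbiased estimate of $\|F'/2\|_{L^q(\mu)}^q$, with variance at most $Cn\log^3n/T^2$. If the constant in $T$ is large enough, its error is at most $(\epsilon/4)^q$ with probability at least $0.9$. So $2\max(E,0)^{1/q}$ is within $\epsilon$ of $\gamma$ with probability at least $0.7$, after $2T$ queries.

**Lower bound.** Choose an odd $N\in[\epsilon^{-q},\epsilon^{-q}+2]$ and let $t_0=2\pi/N$. Draw the two samples independently from the probability mass functions $(1\pm\cos t_0x)/N$ on $\{0,\dots,N-1\}$. On $\Gamma_N$, the mean $\mathbb EF(t)$ equals one at $\pm t_0$ and zero elsewhere. By (6), Markov's inequality and $m\ge\epsilon^{-2}$, for small $\epsilon$ we can fix a sample with

$$\int|F|^qd\lambda_0\le C_6\epsilon^q,\qquad|F(\pm t_0)|\ge\tfrac12.$$

Let $\sigma=c(N\log N)^{-1/2}$ and $R(t)=2\sigma\sum_{x\in I_N}g_x\cos xt$, with independent standard normal $g_x$. For $c$ small, a Gaussian tail bound gives $\max_{\Gamma_N}|R|\le\frac12$ with probability at least $0.99$. With $\delta=C_7\epsilon^q\le\frac12$, set

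$$\lambda_-=(1+R)\lambda_0,\qquad\lambda_+=(1-\delta+R)\lambda_0+\tfrac\delta2(\delta_{t_0}+\delta_{-t_0}).$$

On that event both measures lie in $\mathcal S_N$, and

$$\|F\|_{L^q(\lambda_-)}\le(3C_6/2)^{1/q}\epsilon,\qquad\|F\|_{L^q(\lambda_+)}\ge C_7^{1/q}\epsilon/2.$$

Choose $C_7$ so that these bounds differ by at least $3\epsilon$, and then choose $\tau$ small. By Lemma 9, an estimate of $\gamma$ within $\epsilon$ distinguishes the two cases. As in Section A.4, the output laws must be at distance at least $0.32$.

For $x\in I_N$, we have $\hat\lambda_-(x)=\sigma g_x$ and $\hat\lambda_+(x)=\sigma g_x+\delta\cos xt_0$. Lemma 13 therefore gives

$$T\ge c\sigma^2/\delta^2\ge c\epsilon^{-q}/\log(1/\epsilon).\qquad\square$$
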